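# How Much of the State Must a Model-free Learner See? A Tight Quasi-polynomial Separation in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2019) proved that model-free reinforcement learning can be exponentially less sample-efficient than model-based learning in factored MDPs. Their model-free learner sees a state only through the optimal value functions of the candidate models, and their lower bound fails when further functions reveal the state. We ask how much must be revealed. We give the learner $b$ additional bits of every state, computed by the best fixed map for the model class.

With $d$ binary state variables, we construct classes on which this learner still needs $d^{\Omega(\log(d/b))}$ episodes, while model-based learning needs $\mathrm{poly}(d)$. Closing the gap can therefore require a constant fraction of the state. We also prove an upper bound for arbitrary stochastic factored MDPs, which matches this lower bound once $b\gtrsim\log^2 d$. In particular, polylogarithmically many extra bits always give quasi-polynomial sample complexity. Low witness rank alone gives no such guarantee.

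## 1 Introduction

A model-based learner trains on everything it observes, whereas a model-free learner keeps only what its function class can express. Sun et al. (2019) turned this distinction into a theorem. They call an algorithm model-free if it accesses states only by evaluating a fixed class $\mathcal G$. When $\mathcal G$ consists of the optimal value functions and policies of a model class, they exhibit factored MDPs that are exponentially hard for all such algorithms and easy for a model-based one.

The result depends on that choice of $\mathcal G$. In their Appendix C.3, Sun et al. enlarge $\mathcal G$ until its evaluations spell out the state, and the problem becomes easy. Auxiliary predictions, which are common in practice (Jaderberg et al., 2017), lie between these extremes. They add information to the values while still compressing the state. Can a compressed representation always close the gap?

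Our answer is:

> *In factored MDPs, a few auxiliary bits always reduce the model-free penalty to quasi-polynomial, but making it polynomial can require a constant fraction of the state.*

We prove three results.

1. **A separation that survives overparameterization.** For $b\le d/32$, there are deterministic factored MDPs on $d$ binary variables for which every choice of $b$ auxiliary bits leaves sample complexity $d^{\Omega(\log(d/b))}$. The auxiliary bits may be designed with full knowledge of the class. The earlier lower bound does not survive $b=1$.
2. **A matching upper bound.** For any class $\mathcal M$ of factored MDPs with $L$ parameters, $b$ bits give sample complexity $L^{O(\log(2+\log|\mathcal M|/b))}\log(2|\mathcal M|)$ at constant accuracy, provided $b$ exceeds a small threshold. Whatever the size of the class, $O(\log^2L)$ bits give $L^{O(\log L)}$.
3. **Witness rank is not enough.** There are classes of witness rank one for which the exponential separation survives exponentially many auxiliary bits.

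These results concern information. Our algorithm is model-free in the sense of Sun et al., but it reasons about the candidate models internally and is not computationally efficient. The lower bounds apply to features fixed before learning, as that definition requires.

## 2 Preliminaries

**Notation.** Logarithms are base two, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A *subcube of codimension $j$* in $\mathcal O^d$ is a set obtained by fixing $j$ coordinates.

### 2.1 Basic Definitions

A factored MDP (Kearns and Koller, 1999) has horizon $H$, $K$ actions, and contexts $\mathcal X=[H]\times\mathcal O^d$, where $H,K,|\mathcal O|\ge2$. Given parent sets $\mathrm{pa}_i\subseteq[d]$, its transitions from layer $h$ are

$$P(x'\mid x,a)=\prod_{i=1}^d P^{(i)}\big(x'[i]\mid x[\mathrm{pa}_i],a,h\big).$$

The number of parameters is $L=HK\sum_i|\mathcal O|^{1+|\mathrm{pa}_i|}$. Rewards are nonnegative and total at most one from any context.

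A *factored class* $\mathcal M$ is a finite set of such MDPs with common parent sets, initial distribution and reward function. It contains the true model $M^\star$. For $M\in\mathcal M$, let $Q_M,V_M,v_M$ be the optimal action values, state values and return. Let $\pi_M$ be greedy for $Q_M$, with fixed tie-breaking. We write $v^\pi$ for the return of $\pi$ in $M^\star$.

A learner that sees the contexts finds an $\epsilon$-optimal policy in $\mathrm{poly}(L,1/\epsilon)$ episodes (Sun et al., 2019, Section 6).

### 2.2 Auxiliary Bits

The *value profile* of a context is $\Phi(x)=[Q_M(x,a)]_{M\in\mathcal M,\,a}$. It determines every $V_M(x)$ and $\pi_M(x)$.

One cannot measure overparameterization by counting the added functions, since a single real-valued function can encode the context. We count the bits they add.

**Definition 1.** A *model-free algorithm with $b$ auxiliary bits* consists of a map $g:\mathcal X\to\{0,1\}^b$ and a learner that observes rewards and accesses each context $x$ only through $(\Phi(x),g(x))$. Both may depend on $\mathcal M$. Let $N(\mathcal M,b,\epsilon)$ be the fewest episodes with which such an algorithm returns an $\epsilon$-optimal policy with probability at least $3/4$, for every $M^\star\in\mathcal M$. Write $N(\mathcal M,b)=N(\mathcal M,b,1/4)$.

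This covers every enlarged class $\mathcal G$, of any cardinality, whose evaluations split each level set of $\Phi$ into at most $2^b$ parts. Conversely, any $g$ can be supplied by adding $b$ Boolean functions to $\mathcal G$.

**Running Example.** In the construction of Sun et al., the learner must guess a string of $d$ actions. The final context marks the wrong guesses, but its value profile says only whether all were right. Thus $N(\mathcal M,0)=\Omega(2^d)$.

Now add one bit saying whether most guesses were wrong. Under uniform actions, it has correlation $\Omega(d^{-1/2})$ with each individual mistake, so $O(d\log d)$ episodes recover the string.

## 3 Why Not Overparameterize?

For other classes, no short auxiliary description has this effect.

**Theorem 2.** *Let $1\le b\le d/32$ and $t=\log(d/(b+1))$. There are deterministic factored classes with $d$ binary variables, $K=2$, $H=O(\log^2d)$ and $L=O(d^2)$ as follows.*

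1. *One class has $\log|\mathcal M|\le3d$ and $N(\mathcal M,b)\ge\frac12\,d^{\lfloor t/4\rfloor/2}$.*
2. *If $t\ge10$, another has $\mathrm{pa}_i=\{i\}$ for all $i$ and $N(\mathcal M,b)\ge\frac12\,2^{\lfloor t/5\rfloor^2}$.*

The first bound is superpolynomial whenever $b=o(d)$. For $b=d^{1-\Omega(1)}$, both are $d^{\Omega(\log d)}$. That bound also holds with two parents per variable and a reward equal to a single state variable. The proofs are in Appendix A.

The learner must guess a password of $k$ words. The final context has one block per word, and block $i$ equals $y_i^1$ or $y_i^0$ according to whether that word was right. A model can therefore reach only $2^k$ final contexts, the corners of a box.

For any $g$, we find a box on which $g$ is constant and the reward is zero, except at the corner where every word is right. Each model compares the words separately, so its transitions factor. The learner nevertheless gets no partial credit.

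## 4 Witnessing Misfit with Censored Contexts

The lower bound hides a small set of contexts from $g$. Our upper bound shows that a suitable $g$ leaves only a small set hidden, and that such a set does limited damage. The second step rests on the following lemma, proved in Appendix B.

**Lemma 3.** *For each integer $S\ge1$ there are $j=O(\log 2S)$ and $1\le\Lambda\le(d|\mathcal O|)^{O(\log 2S)}$ with the following property. Let $P,P'$ be product distributions on $\mathcal O^d$, and let $\sigma$ be a signed measure supported on at most $S$ points. Then $\mu=P-P'-\sigma$ satisfies*

$$\|\mu\|_1\le\Lambda\max\{|\mu(C)|: C\text{ a subcube of codimension at most }j\}.$$

To use the lemma, call the following functions *literals*: the constant $1$, the indicators $\mathbf 1\{x[i]=o\}$, and the indicators $\mathbf 1\{x[\mathrm{pa}_i]=z\}$. There are at most $L$ of them. Define:

- $\varphi(x)\in\{0,1\}^D$, with $D\le L^j$, the vector of all ordered products of $j$ literals;
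- $\chi(x)$, its subvector using only the first two kinds of literal;
- $\Psi(x)=\varphi(x)\varphi(x)^\top$, which has $\varphi(x)$ as a column.

The vector $\chi$ includes the indicator of every subcube of codimension at most $j$. Multiplying out the transition probabilities gives a known matrix $B_{M,h,a}$, with entries in $[0,1]$, such that

$$\mathbb E_M[\chi(x')\mid x,a]=B_{M,h,a}\,\varphi(x).\tag{1}$$

For $Z\subseteq\mathcal O^d$, let $\Pi_Z$ be the projection onto the orthogonal complement of $\{\chi(z):z\in Z\}$. The *censored misfit* and the *Bellman error* of $M$ at a context in layer $h<H$ are

$$\rho_{M,Z}(x,a)=\Pi_Z(B_{M,h,a}-B_{M^\star,h,a})\varphi(x),$$

$$e_M(x,a)=\mathbb E_M[V_M(x')\mid x,a]-\mathbb E_{M^\star}[V_M(x')\mid x,a].$$

Confusing one element of $Z$ with another does not affect the censored misfit. Lemma 3 will show that, up to $\Lambda\|\rho_{M,Z}\|$, the Bellman error is linear in $\varphi(x)$. This holds even though $V_M$ itself may be arbitrary.

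## 5 A Model-free Algorithm

### 5.1 The Auxiliary Map

Set

$$\beta=\lfloor b/5\rfloor,\qquad \tau=2^{-\beta/2},\qquad \lambda=2\left\lceil 4\log(100|\mathcal M|^2)/\beta\right\rceil,$$

and take $j,\Lambda$ from Lemma 3 with $S=20\lambda$. We draw $g$ at random and later fix a good outcome. Each $g(x)$ has three parts, independent of each other and across contexts.

- The *tag* is a uniform $\beta$-bit string.
- The *view* is a uniformly chosen position of $\Psi(x)$ together with its value. The matrix with $D^2$ times this value in that position, and zeros elsewhere, is an unbiased estimate of $\Psi(x)$.
- The *fingerprint* is $(\alpha,\sum_i x[i]\alpha^{i-1})$, where $\alpha$ is uniform in $\mathbb F_{2^\beta}$ and $\mathcal O$ is embedded in this field.

Views are useful for contexts seen once. They cannot be averaged on a recurring context, because $g$ does not change. We instead identify recurring contexts by their fingerprints. The learner reads a fingerprint only when it needs it, so its earlier choices cannot depend on that fingerprint.

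### 5.2 Algorithm

A *batch* $(\pi,h,a)$ consists of $m$ episodes that follow $\pi$ to layer $h$ and then play $a$. In each, the learner *records* the contexts $x,x'$ at layers $h,h+1$, in that order, and the reward $r$ at layer $h$. It looks at $g$ only on recorded contexts.

For each recorded occurrence and each model $M$, it forms an estimate $\Psi^M$ as follows.

- If the tag is new, use the estimate from the view.
- On the second appearance of a tag, read the fingerprint. List the vectors that have probability at least $\tau$ at this layer when this batch is run in $M$. *Decode* the tag as the first listed vector matching the fingerprint. If none matches, decode it as a fixed default vector and give $M$ a *strike*.
- From the second appearance onward, use $\Psi$ of the decoded vector.

This also defines $\varphi^M$ and $\chi^M$. Put $\delta_M=Q_M(x,a)-r-V_M(x')$, which is available from the value profile and the reward. For a set $T$ of tags, define the batch averages

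$$\begin{aligned}
\hat S_0&=\hat{\mathbb E}\big[\mathbf 1\{\pi_M(x)=a\}\,\delta_M\big],\\
\hat S_1(T)&=\hat{\mathbb E}\big[\mathbf 1\{\mathrm{tag}(x)\notin T\}\,\delta_M\,\varphi^M(x)\big],\\
\hat S_2(T)&=\hat{\mathbb E}\big[\mathbf 1\{\mathrm{tag}(x)\notin T\}\,\big(B_{M,h,a}\Psi^M(x)-\chi^M(x')\varphi^M(x)^\top\big)\big].
\end{aligned}$$

Call $M$ *admissible* if it has at most $2\lambda$ strikes and there are a tag set $T_0$ and a set $Z_0\subseteq\mathcal O^d$, with $|T_0|\le5\lambda$ and $|Z_0|\le10\lambda$, such that

$$|\hat S_0|,\quad \|\hat S_1(T)\|,\quad \|\Pi_{Z_0}\hat S_2(T)\|\ \le\ \xi$$

for every batch so far and every $T\supseteq T_0$ with $|T|\le10\lambda$.

**Algorithm 1.** For $t=1,\dots,t_{\max}$:

1. Choose an admissible $M_t$ maximizing $v_M$, and set $\pi_t=\pi_{M_t}$. Abort if there is none.
2. Estimate $v^{\pi_t}$ from $m$ episodes. Return $\pi_t$ if the estimate is at least $v_{M_t}-\epsilon/2$.
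3. Collect the batch $(\pi_t,h,a)$ for every $h<H$ and every action $a$.

Appendix C specifies $\xi$, $m$ and $t_{\max}$.

### 5.3 Sample Complexity Results

**Theorem 4.** *There is a universal constant $C$ such that the following holds. Let $\mathcal M$ be a factored class, let $\epsilon\in(0,1/2]$, and put $k=\log(2+\log|\mathcal M|/b)$. If $b\ge C(k\log L+\log(1/\epsilon))$, then*

$$N(\mathcal M,b,\epsilon)\le L^{Ck}\,\epsilon^{-C}\log(2|\mathcal M|).$$

The proof is in Appendix C. Combined with Theorem 2, it determines the tradeoff between bits and episodes.

**Corollary 5.** *There is a constant $C'$ such that, for $C'\log^2d\le b\le d/32$, the first class of Theorem 2 satisfies*

$$N(\mathcal M,b)=d^{\Theta(\log(d/b))}.$$

Indeed, this class has $L=O(d^2)$ and $k=O(\log(d/b))$. The same upper bound holds for every class with $L=\mathrm{poly}(d)$ and $\log|\mathcal M|=O(d)$.

**Classes of any size.** A covering argument, given in Appendix D, removes the dependence on $|\mathcal M|$.

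**Corollary 6.** *For every factored class and $\epsilon\in(0,1/2]$, some $b=O(\log^2L+\log(1/\epsilon))$ gives $N(\mathcal M,b,\epsilon)\le L^{O(\log L)}\epsilon^{-O(1)}$.*

Thus no factored construction, stochastic or deterministic, retains an exponential separation against this many auxiliary bits.

## 6 Case Study on Classes of Witness Rank One

Sun et al. explain the tractability of factored MDPs through the *witness rank*. At each layer, this is the least rank of a matrix, indexed by pairs of models, that lies entrywise between $\kappa$ times the average Bellman error and the witnessed model misfit. With all bounded test functions, their model-based sample complexity is polynomial in this rank, $1/\kappa$, $H$, $K$, $\log|\mathcal M|$ and $1/\epsilon$.

One might hope to replace $L$ by these parameters in Theorem 4. Definition 1 makes sense for any finite model class, and the following example rules this out.

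**Proposition 7.** *For each $n\ge2$ there is a class of $2^n$ models with $H=n+2$, $K=2$ and witness rank one at $\kappa=1$, such that $N(\mathcal M,b)\ge2^n/(8b)$ for all $b\ge1$.*

The proof is in Appendix E.

## 7 Related Work

The closest work is Sun et al. (2019), from which we take the access model and the question of overparameterization. Dong et al. (2020) point out that its separation requires an exact parameterization. Chen and Jiang (2019) discuss value profiles in batch RL. Pinon et al. (2023) and Cheikhi and Russo (2024) obtain separations under other definitions of model-free learning. Zhu et al. (2023) and Feng and Zhong (2024) compare the circuit complexity of models and values. We know of no earlier tradeoff between auxiliary information and sample complexity in the value-profile model.

Several of our tools are standard. Appendix A uses the box counting of Erdős (1964) and the discrepancy argument for generalized inner product of Babai et al. (1992). Appendix E adapts the hide-and-seek problem of Shamir (2014). The outer loop of Algorithm 1 follows Jiang et al. (2017) and Sun et al. (2019). Polynomial fingerprints and the determinant potential are also standard.

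Logarithmic-order moments are known to determine sparse distributions (Wigderson and Yehudayoff, 2016) and mixtures of subcubes (Chen and Moitra, 2019). Lemma 3 is a statement of this kind that also allows two arbitrary product distributions. Its proof uses the uncertainty argument of Donoho and Stark (1989).

## 8 Discussion

The advantage of model-based learning in factored MDPs can survive every fixed representation that adds only a vanishing fraction of the state to the values. Between $C'\log^2d$ and $d^{1-\Omega(1)}$ added bits, its worst-case size is $d^{\Theta(\log d)}$.

We have not determined whether $o(\log^2L)$ bits, or even one bit, always give quasi-polynomial sample complexity. We have also not optimized the dependence on $\epsilon$. Finally, the hard model in Theorem 2 is chosen to defeat a fixed $g$, so the result gives a statistical reason to adapt representations during learning.

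## Appendix A. Proof of Theorem 2

For $y_1,\dots,y_k\in\mathbb F_2^\ell$, let $f(y_1,\dots,y_k)=\sum_{s=1}^\ell\prod_{i=1}^ky_i[s]\in\mathbb F_2$. On uniform inputs,

$$\mathbb E(-1)^f=(1-2^{1-k})^\ell\ge0,$$

so $f$ vanishes on at least half of its domain. Given pairs $y_i^0,y_i^1$ and $\omega\in\{0,1\}^k$, write $y^\omega=(y_1^{\omega_1},\dots,y_k^{\omega_k})$.

**Lemma 8.** *Let $\ell\ge(b+1)8^k$, and let $A\subseteq(\mathbb F_2^\ell)^k$ have density at least $2^{-b-1}$. There are pairs $y_i^0,y_i^1$ with $f(y^{\mathbf 1})=1$ and $y^\omega\in A$ for every $\omega\ne\mathbf 1$.*

*Proof.* Define the box norm by $\|F\|_\square^{2^k}=\mathbb E\prod_\omega F(y^\omega)$, with all $2k$ vectors independent and uniform. The Gowers–Cauchy–Schwarz inequality (Green and Tao, 2010, Appendix B) states that

$$\Big|\mathbb E\prod_\omega F_\omega(y^\omega)\Big|\le\prod_\omega\|F_\omega\|_\square.$$

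Taking all but one function constant shows that $\|\mathbf 1_A\|_\square\ge2^{-b-1}$. Hence

$$I:=\mathbb E\prod_{\omega\ne\mathbf 1}\mathbf 1_A(y^\omega)\ge2^{-(b+1)2^k}.$$

Let $F=(-1)^f$. Multilinearity gives $\sum_\omega f(y^\omega)=f(y_1^0+y_1^1,\dots,y_k^0+y_k^1)$. Therefore

$$\|F\|_\square=(1-2^{1-k})^{\ell/2^k}\le e^{-2\ell/4^k}<I.$$

If the required pairs did not exist, we would have $I=\mathbb E\big[F(y^{\mathbf 1})\prod_{\omega\ne\mathbf 1}\mathbf 1_A(y^\omega)\big]\le\|F\|_\square$, a contradiction. ∎

**Lemma 9.** *Let $n\ge2$, and let the models $M_p$, $p\in\{0,1\}^n$, share their initial context and first $n$ transitions. Suppose the return in $M_p$ is one if the first $n$ actions spell $p$, and zero otherwise. Suppose also that the observations in an unsuccessful episode are a function of its actions that does not depend on $p$. Then finding a $1/4$-optimal policy with probability $3/4$ in every $M_p$ requires at least $2^{n-1}$ episodes.*

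*Proof.* Consider a null run of an $N$-episode learner in which every episode is reported as unsuccessful. Let $E_p$ be the event that the learner tries $p$, or returns a policy that plays $p$ with probability above $1/2$.

Success in $M_p$ implies $E_p$. This event has the same probability in $M_p$ and in the null run, since the two runs agree until $p$ is tried. At most $N+1$ of the events $E_p$ occur in the null run. Thus $N+1\ge\frac34 2^n$, which gives the claim. ∎

**The first class.** Let $k=\lfloor t/4\rfloor\ge1$, $\ell=\lfloor d/k\rfloor$ and $w=\lceil\frac12\log d\rceil\le\ell$. Since $k(b+1)8^k\le(b+1)16^k\le d$, Lemma 8 applies. Use $k$ blocks of $\ell$ variables, initially zero, and keep any remaining variables at zero. The parents of a variable are the first $w$ variables of its block.

The first $kw$ steps write the actions into these parent variables, one $w$-bit word per block. A model is specified by words $p_1,\dots,p_k$ and pairs $y_i^0,y_i^1$. Its next step sets block $i$ to $y_i^1$ if the word written there is $p_i$, and to $y_i^0$ otherwise. The only reward is $f$ of the blocks at layer $H=kw+2$. Actions at the last two layers have no effect.

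Let $\mathcal M$ contain all these models. Then $\log|\mathcal M|\le kw+2k\ell\le3d$ and $L\le8Hd^{3/2}$.

Fix any $g$. At layer $H$, it is constant on some $A\subseteq f^{-1}(0)$ of density at least $2^{-b-1}$. Take the pairs from Lemma 8, and let $M_p$ use these pairs and the password $p$.

Before layer $H$, the contexts depend only on the actions. An unsuccessful episode ends in $A$, where $g$ is constant and every $Q_M$ is zero. Lemma 9 gives $N(\mathcal M,b)\ge2^{kw-1}\ge\frac12d^{k/2}$.

**The second class.** Let $k=\lfloor t/5\rfloor$ and $\ell=(b+1)8^k$. Use a block $y_{i,v}$ of $\ell$ variables for each $i\in[k]$ and $v\in\{0,1\}^k$. This takes $k2^k\ell\le d$ variables, and the rest stay constant.

The block variables start at one. The learner plays $k$ words of $k$ bits. During word $i$, each variable in $y_{i,v}$ drops permanently to zero when an action differs from the corresponding bit of $v$. The last transition applies a map $\{0,1\}\to\{0,1\}$ to each block variable, and the class contains all choices of these maps. Each variable is its own only parent. The final reward is

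$$f\Big(\sum_vy_{1,v},\dots,\sum_vy_{k,v}\Big).$$

Again $g$ is constant on a set $A$ of zero-reward assignments to the blocks, of density at least $2^{-b-1}$. Given $p$, averaging lets us fix all blocks other than $y_{1,p_1},\dots,y_{k,p_k}$ so that the resulting slice of $A$ has at least this density. On that slice the reward is a translate of $f$, so Lemma 8 supplies pairs $y_i^0,y_i^1$.

Let $M_p$ map each of the other blocks to its fixed value. On variable $s$ of block $(i,p_i)$, let it use the map $e\mapsto y_i^e[s]$. Every unsuccessful episode of every $M_p$ ends in the same set $A$. Lemma 9 gives the bound $2^{k^2-1}$. ∎

**A single-variable reward.** The reward in the second class has a circuit with fan-in two, $O(d)$ gates and depth $O(\log d)$. Add a variable for each gate, held at zero through layer $H$. Then append $O(\log d)$ steps that preserve the blocks and evaluate the circuit, and pay the output bit at the end.

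These steps ignore actions and are common to all models. Along them, the value profile reveals only the eventual reward, and $g$ reveals an $O(b\log d)$-bit function of the blocks. The proof above applies with this larger bit budget.

## Appendix B. Proof of Lemma 3

Let $q=|\mathcal O|$, $r=\lfloor\log S\rfloor+1$ and $j=100(2r+1)$. Let $\theta$ be the maximum in the statement.

**Step 1: $\mu$ is nearly supported on a small set.** Let $\delta=\max_{i,o}|P_i(o)-P_i'(o)|$, attained at $(i_0,o_0)$. Let $c$ and $c'$ be modes of $P$ and $P'$, and put $p_i=1-P_i(c_i)$.

Take any set $I$ of $r$ coordinates other than $i_0$. For $i\in I$, the two most likely values under $P_i$ each have probability at least $p_i/q$. They define $2^r>S$ disjoint subcubes, so one of these, $C$, misses the support of $\sigma$. With $C_0=C\cap\{y_{i_0}=o_0\}$,

$$\mu(C_0)-P'_{i_0}(o_0)\,\mu(C)=\big(P_{i_0}(o_0)-P'_{i_0}(o_0)\big)P(C).$$

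Thus $\delta\prod_{i\in I}p_i\le2q^r\theta$. A union bound over $I$ gives

$$\delta\cdot P\big(y\text{ differs from }c\text{ in more than }r\text{ places}\big)\le2(dq)^r\theta.\tag{2}$$

The same holds for $P'$ and $c'$.

Let $A_i$ contain the vectors that differ from $c$ in at most $r$ places before $i$, and from $c'$ in at most $r$ places after $i$. Put $A=\operatorname{supp}\sigma\cup\bigcup_iA_i$, so that $|A|\le S+dq(2dq)^{2r}$. We have

$$P-P'=\sum_iP_{<i}\otimes(P_i-P_i')\otimes P'_{>i},\qquad\|P_i-P_i'\|_1\le q\delta.$$

By (2), $|\mu|(A^c)\le4(dq)^{r+1}\theta$. The restriction $\mu_A$ of $\mu$ to $A$ therefore satisfies

$$|\mu_A(C)|\le5(dq)^{r+1}\theta\quad\text{whenever }\operatorname{codim}C\le j.\tag{3}$$

**Step 2: reducing the codimension.** We claim that, for every subcube $C$ of codimension $n>j$, there is a subcube $C'$ with

$$\operatorname{codim}C'\le0.95\,n,\qquad|\mu_A(C')|\ge|\mu_A(C)|/(2\cdot3^j).\tag{4}$$

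Split the coordinates fixed by $C$ into $j$ consecutive groups, each of size at least $n/(2j)$. Let $u(y)\in\{0,1\}^j$ indicate the groups on which $y$ agrees entirely with $C$. Let $\nu$ be the image of $\mu_A$ under $u$, so that $\nu(\mathbf 1)=\mu_A(C)$.

The vectors $(c_{<i},c'_{\ge i})$ have at most $2j$ images under $u$. Indeed, each image agrees with $u(c)$ before some group and with $u(c')$ after that group. An element of $A_i$ differs from $(c_{<i},c'_{\ge i})$ in at most $2r+1=j/100$ places. Since $j\ge300$, the entropy bound for binomial sums gives

$$|\operatorname{supp}\nu|\le S+2j\cdot2^{0.09j}\le2^{j/4}.$$

For $U\subseteq[j]$, let $\hat\nu(U)=\sum_u\nu(u)\prod_{l\in U}(1-2u_l)$. Parseval's identity gives $\sum_U\hat\nu(U)^2=2^j\|\nu\|^2$, and Cauchy–Schwarz gives $\hat\nu(U)^2\le2^{j/4}\|\nu\|^2$.

There are at most $2^{j/2}$ sets with $|U|>0.9j$, so they contribute at most half of the sum. Some $U$ with $|U|\le0.9j$ therefore has

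$$|\hat\nu(U)|\ge\|\nu\|/2\ge|\mu_A(C)|/2.$$

Expand $\prod_{l\in U}(1-2u_l)$ into monomials. Their coefficients have total absolute value at most $3^j$. Each monomial is the indicator of a subcube that leaves at least $j/10$ groups free, and hence frees at least $n/20$ coordinates. One of these subcubes satisfies (4).

**Step 3: conclusion.** Start from a single point $y$ and apply (4) until the codimension is at most $j$. This takes at most $1+14\log d$ steps. By (3),

$$|\mu_A(y)|\le(2\cdot3^j)^{1+14\log d}\cdot5(dq)^{r+1}\theta.$$

Summing over $A$ and adding $|\mu|(A^c)$ gives $\|\mu\|_1\le(dq)^{O(r)}\theta$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Parameters

We have $\lambda=O(2^k)$ and $j=O(k)$, so $\lambda,D,\Lambda\le L^{O(k)}$. For a constant $c_1$, set

$$\xi=(\epsilon/L^k)^{c_1},\qquad\Gamma=16K\Lambda^2D^2,\qquad\iota=2+2\log(1+\xi^{-2}),$$

$$n=11\lambda D^2\iota,\qquad\zeta=(2D\sqrt\iota\,\Gamma\xi)^{1/2}.$$

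Choose $c_1$ large enough that

$$\sqrt{n\iota}\,(2K\xi+\zeta)+\sqrt n\,\xi+\zeta<\epsilon/(4H).\tag{5}$$

This is possible because the left side is at most $L^{O(k)}\iota^2\sqrt\xi$. For a large constant $c_2$, set

$$t_{\max}=\lfloor H(D^2+n)\iota\rfloor+1,\qquad m=\left\lceil c_2D^{10}\xi^{-2}\big(\lambda L+\log(t_{\max}LD|\mathcal M|)\big)\right\rceil.$$

The algorithm uses at most $N=t_{\max}HKm=(L^k/\epsilon)^{O(1)}\log(2|\mathcal M|)$ episodes.

Since $\log|\mathcal M|\le b2^k$, the hypothesis on $b$, with $C$ large, ensures that

$$4N^2d\le2^{\beta/4},\qquad|\mathcal O|\le2^\beta,\qquad2\log D+2\le2\beta.\tag{6}$$

In particular, the tag, view and fingerprint fit in $b$ bits.

### C.2 Concentration Results

Fix $M^\star$. Until the end of the proof, probabilities include the draw of $g$. We distinguish three kinds of accident.

- A *collision* occurs when a context is recorded for the first time and its tag is already in use.
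- A *light repeat* occurs when a previously recorded context is recorded again, although its true probability in the current batch is below $\tau$.
- A *false match for $M$* occurs when a fingerprint is read and matches a vector on $M$'s list other than that of the current context.

For the analysis, define an *ideal estimate* of $\Psi(x)$. It is the estimate from the view the first time the context $x$ is recorded, and the exact value afterwards. The *ideal statistics* are $\hat S_0,\hat S_1,\hat S_2$ computed with these estimates, and with the condition $\mathrm{tag}(x)\notin T$ replaced by $x\notin Y$ for a set $Y\subseteq\mathcal X$.

Let $\mu_{s,h}$ be the true law of the layer-$h$ context under $\pi_s$.

**Lemma 10.** *With probability at least $1-1/(20|\mathcal M|)$, all of the following hold.*

1. *There are at most $\lambda$ collisions, at most $\lambda$ light repeats, and at most $\lambda$ false matches for each $M$.*
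2. *For every batch $(\pi_s,h,a)$, every $M$, and every $Y$ with $|Y|\le11\lambda$, the ideal statistics are within $\xi/2$ in norm of the respective expectations under $\mu_{s,h}$ of*
$$\mathbf 1\{\pi_M(x)=a\}e_M(x,a),\qquad\mathbf 1\{x\notin Y\}e_M(x,a)\varphi(x),\qquad\mathbf 1\{x\notin Y\}(B_{M,h,a}-B_{M^\star,h,a})\Psi(x).$$
3. *Every estimate in step 2 has error at most $\epsilon/4$.*

*Proof.* Reveal $g$ lazily. Reveal the tag and view of a context when it is first recorded, and its fingerprint when it is read. Given the past, the next trajectory is independent of all unrevealed parts of $g$.

A fingerprint is read only at the second appearance of its context's tag. It is therefore read at most once, and its evaluation point is uniform at that moment. Each list has at most $1/\tau$ elements, and two distinct vectors have the same fingerprint with probability at most $d2^{-\beta}$.

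At most $2N$ contexts are ever recorded. Given the past, the three accidents occur in an episode with probabilities at most $4N2^{-\beta}$, $4N\tau$ and $2d2^{-\beta}/\tau$. Each is at most $p=4Nd2^{-\beta/2}$.

More than $\lambda$ accidents of one kind require at least $\lambda/2$ episodes. By (6), this has probability at most

$$(Np)^{\lambda/2}\le2^{-\beta\lambda/8}\le1/(100|\mathcal M|^2).$$

A union bound over the $|\mathcal M|+2$ counts shows that item 1 fails with probability at most $3/(100|\mathcal M|)$.

For item 2, condition on the past and on the new trajectory. The ideal estimates at $x$ and $x'$ are unbiased. They are independent, because these contexts lie in different layers. Also $\mathbb E[\delta_M\mid x,a]=e_M(x,a)$, since the reward function is common. With (1), this shows that each summand has the stated mean given the past.

Each summand has norm at most $2D^4$. Apply Azuma's inequality to each entry with tolerance $\xi/(2D)$. Take a union bound over entries, batches, models, and the $2^{O(\lambda L)}$ sets $Y$. For large $c_2$, item 2 fails with probability at most $1/(100|\mathcal M|)$. Hoeffding's inequality gives the same bound for item 3. ∎

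We work on this event from now on.

**Lemma 11.** *The model $M^\star$ is always admissible. If $M$ is admissible at round $t$, there are $Y\subseteq\mathcal X$ and $Z\subseteq\mathcal O^d$, with $|Y|\le11\lambda$ and $|Z|\le20\lambda$, such that for all $s<t$, $h<H$ and $a$,*

$$\big|\mathbb E_{\mu_{s,h}}e_M(x,\pi_M(x))\big|\le2K\xi,\tag{7}$$

$$\big\|\mathbb E_{\mu_{s,h}}[\mathbf 1\{x\notin Y\}e_M(x,a)\varphi(x)]\big\|\le2\xi,\qquad\big\|\mathbb E_{\mu_{s,h}}[\mathbf 1\{x\notin Y\}\rho_{M,Z}(x,a)\varphi(x)^\top]\big\|\le2\xi.\tag{8}$$

*Proof.* A strike for $M^\star$ means that the current context is missing from its list. The occurrence is then a collision or a light repeat. Hence $M^\star$ has at most $2\lambda$ strikes.

Take any $M$ with at most $2\lambda$ strikes. Call a recorded context *bad* if it shares its tag with another recorded context, or if $M$ decoded its tag incorrectly. At most $2\lambda$ contexts share tags. Each remaining bad context accounts for a strike or a false match. So there are at most $5\lambda$ bad contexts.

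Let $T_M$ be their tags. Let $Z_M$ contain their vectors and the decodings of their tags. Then $|T_M|\le5\lambda$ and $|Z_M|\le10\lambda$.

Let $T\supseteq T_M$ have size at most $10\lambda$, and let $Y$ be the set of recorded contexts with tags in $T$. Then $|Y|\le11\lambda$. We compare the actual statistics for $T$ with the ideal statistics for $Y$.

Actual and ideal estimates agree at contexts that are not bad. Thus $\hat S_0$ and $\hat S_1(T)$ equal their ideal versions, and a summand of $\hat S_2(T)$ can differ only if $x'$ is bad. Except when $x'$ is first recorded, both estimates of $\chi(x')$ have the form $\chi(z)$ with $z\in Z_M$. They are annihilated by $\Pi_Z$ for every $Z\supseteq Z_M$. The first recordings change the average by at most $5\lambda\cdot4D^4/m\le\xi/2$.

Consequently $\hat S_0$, $\hat S_1(T)$ and $\Pi_Z\hat S_2(T)$ are within $\xi$ of the expectations in Lemma 10, the last multiplied by $\Pi_Z$.

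For $M^\star$ these expectations vanish, so $T_{M^\star}$ and $Z_{M^\star}$ certify admissibility. For an admissible $M$ with certificate $(T_0,Z_0)$, take $T=T_0\cup T_M$ and $Z=Z_0\cup Z_M$. Since $\Pi_Z=\Pi_Z\Pi_{Z_0}$, we obtain (8). Summing the bounds for $\hat S_0$ over actions gives (7). ∎

### C.3 A Low-degree Bound on the Bellman Error

**Lemma 12.** *Let $M,Y,Z$ be as in Lemma 11, and fix $h<H$. There is a function $F(x)=\langle\Theta,\Psi(x)\rangle$ on layer $h$, with $\|\Theta\|\le\Gamma$, such that*

$$F(x)\ge\max_ae_M(x,a)^2,\qquad\mathbb E_{\mu_{s,h}}[\mathbf 1\{x\notin Y\}F(x)]\le\Gamma\xi\quad\text{for all }s<t.$$

*Proof.* For a signed measure $\sigma$ on $Z$, write $\sigma\chi=\sum_z\sigma(z)\chi(z)$. Lemma 3 with $P=P'$ gives $\|\sigma\|_1\le\Lambda\|\sigma\chi\|$. So every vector $v$ determines a unique $\sigma_v$ on $Z$ with $\sigma_v\chi=(I-\Pi_Z)v$. The map

$$v\mapsto\sum_z\sigma_v(z)V_M(h+1,z)$$

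is linear and has norm at most $\Lambda$.

Fix $a$, and let $\Delta=B_{M,h,a}-B_{M^\star,h,a}$, so that $\|\Delta\|\le D$. Evaluating this linear map at $v=\Delta\varphi(x)$ defines a function $p_a(x)=\langle\alpha_a,\varphi(x)\rangle$ with $\|\alpha_a\|\le\Lambda D$. Abbreviate $e_a=e_M(\cdot,a)$ and $\rho_a=\rho_{M,Z}(\cdot,a)=W_a\varphi$, where $W_a=\Pi_Z\Delta$.

The signed measure $P_M(\cdot\mid x,a)-P_{M^\star}(\cdot\mid x,a)-\sigma_v$ has moment vector $\Pi_Zv=\rho_a(x)$. Applying Lemma 3 and integrating $V_M$ gives

$$|e_a(x)-p_a(x)|\le\Lambda\|\rho_a(x)\|.\tag{9}$$

Write $\mathbb E'[\cdot]=\mathbb E_{\mu_{s,h}}[\mathbf 1\{x\notin Y\}\,\cdot\,]$. By (8),

$$\mathbb E'\|\rho_a\|^2=\langle W_a,\mathbb E'[\rho_a\varphi^\top]\rangle\le2D\xi,\qquad\mathbb E'[p_ae_a]=\langle\alpha_a,\mathbb E'[e_a\varphi]\rangle\le2\Lambda D\xi.$$

By (9), $p_a^2\le2p_ae_a+\Lambda^2\|\rho_a\|^2$, so $\mathbb E'p_a^2\le6\Lambda^2D\xi$. Now set

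$$F=2\sum_a\big(p_a^2+\Lambda^2\|\rho_a\|^2\big),\qquad\Theta=2\sum_a\big(\alpha_a\alpha_a^\top+\Lambda^2W_a^\top W_a\big).$$

Then $F\ge e_a^2$ by (9), $\|\Theta\|\le4K\Lambda^2D^2$, and $\mathbb E'F\le16K\Lambda^2D\xi$. ∎

### C.4 Iteration Complexity

**Lemma 13.** *Any finite sequence of vectors in $\mathbb R^p$, of norm at most $R$, has a selected subsequence of length at most $p\iota$ with the following property. Each unselected vector equals $\sum_sc_sv_s+z$, where the sum is over earlier selected vectors, $\|c\|\le1$ and $\|z\|\le R\xi$.*

*Proof.* Let $\Sigma=(R\xi)^2I+\sum_sv_sv_s^\top$, summing over the vectors selected so far. Select $v$ if $v^\top\Sigma^{-1}v>1$. Otherwise take $c_s=v_s^\top\Sigma^{-1}v$ and $z=(R\xi)^2\Sigma^{-1}v$. These satisfy

$$\|c\|^2+\|z\|^2/(R\xi)^2=v^\top\Sigma^{-1}v\le1.$$

Each selection at least doubles $\det\Sigma$. If there are $pu$ selections, comparing determinant and trace gives $2^u\le1+u\xi^{-2}\le2^{1+u/2}(1+\xi^{-2})$. Hence $u\le\iota$. ∎

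**Lemma 14.** *Algorithm 1 returns an $\epsilon$-optimal policy within $t_{\max}$ rounds.*

*Proof.* Since $M^\star$ is admissible, the algorithm never aborts and $v_{M_t}\ge v_{M^\star}$. By Lemma 10, any returned policy is therefore $3\epsilon/4$-optimal.

Let $\bar e_t(x)=e_{M_t}(x,\pi_t(x))$. Telescoping $V_{M_t}$ along a trajectory gives

$$v_{M_t}-v^{\pi_t}=\sum_{h<H}\mathbb E_{\mu_{t,h}}\bar e_t.$$

In a round that does not return, the left side exceeds $\epsilon/4$. So some layer has $\mathbb E_{\mu_{t,h}}\bar e_t\ge\epsilon/(4H)$. Fix $h$, let $I$ be the set of rounds for which this holds at $h$, and write $\mu_t=\mu_{t,h}$. Let $Y_t,F_t,\Theta_t$ come from Lemmas 11 and 12, applied to $M_t$.

*A common exceptional set.* Apply Lemma 13 to the matrices $\Theta_t$, $t\in I$, in **decreasing** order of $t$. It selects a set $J$ with $|J|\le D^2\iota$. Let $U$ consist of the layer-$h$ contexts in $\bigcup_{t\in J}Y_t$, so that $|U|\le n$.

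Take $t\in I\setminus J$ and $s\le t$. Up to an error of norm $\Gamma\xi$, the matrix $\Theta_t$ is a combination of matrices $\Theta_{t'}$ with $t'\in J$ and $t'>t$. For each such $t'$, Lemma 12 gives $0\le\mathbb E_{\mu_s}[\mathbf 1\{x\notin U\}F_{t'}]\le\Gamma\xi$. Since $\|\Psi(x)\|\le D$,

$$\mathbb E_{\mu_s}[\mathbf 1\{x\notin U\}\bar e_t^2]\le\mathbb E_{\mu_s}[\mathbf 1\{x\notin U\}F_t]\le(\sqrt{|J|}+D)\Gamma\xi\le\zeta^2.\tag{10}$$

*Counting the remaining rounds.* Let $\nu_s\in\mathbb R^U$ be the restriction of $\mu_s$, and take inner products over $U$. For $t\in I\setminus J$, (7), (10) and Cauchy–Schwarz give

$$|\langle\nu_s,\bar e_t\rangle|\le2K\xi+\zeta\quad(s<t),\qquad\langle\nu_t,\bar e_t\rangle\ge\epsilon/(4H)-\zeta.$$

Apply Lemma 13 to the vectors $\nu_t$, $t\in I\setminus J$, in increasing order. If some $\nu_t$ were unselected, then $|\bar e_t|\le1$ would give

$$\langle\nu_t,\bar e_t\rangle\le\sqrt{n\iota}\,(2K\xi+\zeta)+\sqrt n\,\xi,$$

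contradicting (5). All are therefore selected, and $|I|\le(D^2+n)\iota$. Summing over layers shows that fewer than $t_{\max}$ rounds fail to return. ∎

### C.5 Fixing the Auxiliary Map

For each $M^\star$, the failure probability averaged over $g$ is at most $1/(20|\mathcal M|)$. So there is a fixed $g$ for which the failure probabilities, summed over all $M^\star\in\mathcal M$, total at most $1/20$. With this $g$, Algorithm 1 succeeds with probability at least $19/20$ in every model. This proves Theorem 4. ∎

## Appendix D. Proof of Corollary 6

Let $u=\log^2L+\log(1/\epsilon)$. For a large constant $A$, put $b=\lceil Au\rceil$ and $\eta=2^{-Au}$. Partition the parameter space $[0,1]^L$ into cubes of side at most $\eta$. Form $\mathcal M_0\subseteq\mathcal M$ by keeping one model from each occupied cube.

Then $\log|\mathcal M_0|\le2ALu$, so the parameter $k$ for $\mathcal M_0$ is at most $2\log L$. For $A\ge3C$, Appendix C gives an algorithm for $\mathcal M_0$ with accuracy $\epsilon/2$ and failure probability $1/20$. It uses $N\le2^{3Cu}(1+2ALu)$ episodes. We can run it on any model of $\mathcal M$, since the value profile of $\mathcal M$ contains that of $\mathcal M_0$.

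Under any policy, two models in the same cube have trajectory laws within total variation $L\eta$. Their returns therefore differ by at most $L\eta$, and the laws of an entire run differ by at most $NL\eta$. For large $A$, we have $2L\eta\le\epsilon/2$ and $NL\eta\le1/5$. The algorithm thus returns an $\epsilon$-optimal policy with probability at least $3/4$ in every model of $\mathcal M$. ∎

## Appendix E. Proof of Proposition 7

Index the models by $p\in\{0,1\}^n$. The first $n$ steps record an action string $a$. The next step produces the context $(\mathbf 1\{a=p\},z)$, where $z\in\{0,1\}^{2^n}$ is uniform subject to $z_p=1$. The first bit is the only reward.

Before the last transition, all Bellman errors and misfits vanish. At the last transition, Bellman errors are at most one. Every incorrect model has misfit at least one there, because its law of $z$ is at $\ell_1$ distance one from the true law. For $M^\star$, both quantities are zero. The rank-one matrix $A(M,M')=\mathbf 1\{M'\ne M^\star\}$ therefore certifies the witness rank.

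Fix $g$. For uniform $z$, let $G$ be the value of $g$ at the final context $(0,z)$. Let $P_0$ be its law, and $P_p$ its law given $z_p=1$. Measuring information in nats, independence of the coordinates gives

$$\sum_p\mathrm{KL}(P_p\,\|\,P_0)\le2\sum_pI(z_p;G)\le2I(z;G)\le2b.$$

Define $E_p$ as in Lemma 9. Its probability in $M_p$ is unchanged if every episode is reported as unsuccessful, with the auxiliary bits drawn from $P_p$. By Pinsker's inequality, replacing $P_p$ by $P_0$ in all $N$ episodes changes this probability by at most $\sqrt{N\,\mathrm{KL}(P_p\,\|\,P_0)/2}$.

In the resulting null run, at most $N+1$ of the events $E_p$ occur. Averaging over $p$ gives

$$\frac34\le\frac{N+1}{2^n}+\sqrt{\frac{Nb}{2^n}}.$$

Since $n\ge2$ and $b\ge1$, this forces $Nb/2^n\ge1/8$. ∎
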